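# Proximity Privacy under Repeated Publication: Near-Tight Bounds for Independent Numerical Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The principle of (ε, m)-anonymity keeps an adversary from placing a numerical sensitive value in a short interval with confidence above 1/m. Li, Tao and Xiao, who introduced it, left open how to maintain it over several releases. We study this question when the sensitive values are independent, each is within a constant factor of uniform on a domain of size $N$, and the prior risk is below $1/m$ by a constant factor.

Suppose that the exact values in $g$ groups are published, that the groups are chosen without reading those values, and that each tuple lies in at most $r$ groups. For fixed $r$ we prove that, however the groups overlap, all but $\tilde O(g\,m^{1/r}N^{1-1/r})$ tuples are protected with high probability against a computationally unbounded adversary. The bound is tight up to a logarithmic factor. Its source is that the simplest attack is nearly the best one. For uniform values, the Bayesian posterior is on average within $3r^2$ nats of the uniform distribution on the values common to the victim's groups.

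As a consequence, a table under insertions and deletions can be re-published indefinitely with $\tilde O(\sqrt{mN})$ stale tuples per group, while protecting all but a small fraction of the tuples. No mechanism can do this with error $o(\sqrt{mN})$ on all update sequences. For independent uniform quasi-identifiers, we also determine, up to a logarithmic factor, the narrowest generalization with which $r$ single-attribute views protect every tuple.

**Keywords:** Privacy, Re-publication, Numeric, (ε, m)-anonymity, Composition

## 1. INTRODUCTION

A generalized table divides its tuples into *QI-groups* according to their quasi-identifier (QI) attributes, and discloses the sensitive values of each group without saying who owns which. For a numerical attribute, hiding the exact value is not enough, because a close estimate does similar harm. Li, Tao and Xiao [14] called such an estimate a *proximity breach*. Their remedy, (ε, m)-anonymity, requires that at most a fraction $1/m$ of a group lie within ε of any member's value.

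Their guarantee concerns a single release. Suppose that an employer publishes the salaries of Table 1a twice, once by age and once by zipcode. Each release in Table 1b is (10k, 2)-anonymous.

| Name | Age | Zip. | Salary |
|---|---|---|---|
| Ann | 23 | 11k | 10k |
| Ben | 25 | 22k | 50k |
| Cal | 28 | 35k | 90k |
| Dee | 51 | 13k | 50k |
| Eli | 54 | 24k | 90k |
| Fay | 58 | 37k | 30k |

(a) The microdata

| Release | QI-group | Salaries |
|---|---|---|
| 1 | Age [23, 28] | 10k, 50k, 90k |
| 1 | Age [51, 58] | 30k, 50k, 90k |
| 2 | Zip. [11k, 13k] | 10k, 50k |
| 2 | Zip. [22k, 24k] | 50k, 90k |
| 2 | Zip. [35k, 37k] | 30k, 90k |

(b) Two releases

**Table 1: Repeated publication**

Only 90k occurs in both groups of Cal, so his salary is exposed. This is the *intersection attack* of Ganta, Kasiviswanathan and Smith [10]. It exposes Dee as well, and leaves two candidates for everyone else.

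### 1.1 Motivation: Inference across Releases

The adversary need not stop there. Once Cal has 90k, Ben must have 50k. Then Ann has 10k, Eli has 90k, and Fay has 30k. In a large table such deductions can run through thousands of groups, and can be probabilistic as well as logical. Correlations of this kind are the reason that re-publication was left open in [14].

Numerical attributes make the problem acute. Their domains are usually much larger than a QI-group, so a value almost identifies its record from one release to the next. We ask how large the groups must be to withstand every inference, and how much an adversary can gain by going beyond intersections.

### 1.2 Contributions

Our positive results assume independent values whose distributions are within a constant factor of uniform on $N$ points, and groups that are chosen without reading the values. Except in the first item below, they also assume that the prior risk is at most $(1-\delta)/m$. Each tuple lies in at most $r$ groups. Asymptotic notation treats $r$, $\delta$ and the constant factor as fixed.

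- **The intersection attack is nearly optimal on average.** For uniform values and any family of groups, the average divergence of the posterior from the uniform distribution on the intersection is at most $3r^2$ (Theorem 1). The bound does not depend on the sizes of the table, the domain or the groups.

- **A composition theorem.** With $g$ groups, all but $\tilde O(g\,m^{1/r}N^{1-1/r})$ tuples are protected with high probability. Suppressing the exceptions makes the whole publication (ε, m)-anonymous with high probability (Theorem 2 and Corollary 1).

- **A lower bound for all mechanisms.** There are families with groups of size $\Theta(m^{1/r}N^{1-1/r})$ on which every accurate mechanism breaches a constant fraction of the tuples, even if it reads the values and adds noise (Theorem 3).

- **Two publication algorithms.** For a dynamic table, the least error that protects most tuples on every update sequence is $\sqrt{mN}$, up to a logarithmic factor (Theorem 4). For $r$ views over independent uniform QI attributes, we find the least width that protects every tuple, again up to a logarithmic factor (Theorem 5).

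The results are asymptotic, and their constants are large. For an arbitrary family of groups we prove that the exceptional set exists, but give no efficient way to find it.

Section 2 defines the model, and Section 3 explains why earlier approaches do not settle the question. Section 4 proves the general bounds, which Section 5 applies. Section 6 reviews related work, and Section 7 concludes.

## 2. FORMALIZATION

The microdata $T$ has $n$ tuples. Tuple $t$ has a sensitive value $Z_t$ in a domain identified with $[N]=\{1,\dots,N\}$. The *histogram* of a set of tuples records how often each value occurs in it. Logarithms are natural.

### 2.1 Privacy Attacks

**DEFINITION 1.** *A **design of depth $r$** is an indexed family of $g$ subsets of $T$, called groups, such that every tuple lies in at least one and at most $r$ groups. The design does not depend on the sensitive values. We write $Y$ for the list of the groups' histograms. A **publication based on the design** is any function of $Y$.*

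To *restrict* a design to $S\subseteq T$ is to intersect every group with $S$, keeping its index. Any $r$ generalizations computed from the QI-values form a design of depth $r$. The releases may cover different tuples and come from different publishers.

**DEFINITION 2.** *The values are **κ-smooth** if they are independent and the distribution $\pi_t$ of each $Z_t$ satisfies $1/(\kappa N)\le\pi_t(v)\le\kappa/N$ for all $v$. They are **uniform** if $\kappa=1$.*

The adversary knows all identities, QI-values and group memberships, as well as the priors $\pi_t$ and the publisher's algorithm. After seeing the output, the adversary computes the posterior distribution $\mu_t$ of $Z_t$. No limit is placed on this computation.

**DEFINITION 3.** *The **intersection list** $L_t$ is the set of values that occur in every group containing $t$. We write $\ell_t$ for $E|L_t|$ under uniform values.*

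For example, Ann's list in Table 1 is {10k, 50k}, although her posterior is concentrated on 10k.

### 2.2 (ε, m)-Anonymity across Releases

Each value $v$ has a *private neighborhood* $I(v)\ni v$. In [14] it consists of the values within absolute or relative distance ε of $v$. Our proofs allow arbitrary sets, so $v$ may also be a vector of several attributes.

**DEFINITION 4.** *The **risk** of $t$ is $P_{brh}(t)=\mu_t(I(Z_t))$. The tuple is **breached** if its risk exceeds $1/m$. A publication is **(ε, m)-anonymous** if no tuple is breached.*

For one release and uniform values, $\mu_t$ is the normalized histogram of the group of $t$. Definition 4 then coincides with that of [14].

Let $p_t=\mu_t(Z_t)$ be the posterior probability of the true value. Conditioning on the output and applying Markov's inequality give

$$E[1/p_t]=E|\mathrm{supp}\,\mu_t|,\qquad P[p_t\le 1/m]\le E|\mathrm{supp}\,\mu_t|/m. \tag{1}$$

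Note that $p_t>1/m$ implies a breach, whatever the neighborhoods are.

Fix $\delta,\beta\in(0,1/2]$, where β is a failure probability, and put

$$\lambda=8\kappa m,\qquad \Lambda=\lambda e^{12r^2+1},\qquad J=\Big\lceil c_0\,\delta^{-2}\ln\frac{nN}{\delta\beta}\Big\rceil .$$

Here $c_0$ is a sufficiently large absolute constant. The proofs also work for any larger $J$.

**ASSUMPTION A.** *The values are κ-smooth, $\pi_t(I(v))\le(1-\delta)/m$ for all $t$ and $v$, and $N\ge\Lambda$.*

The second condition says that there is no breach before anything is published. The first and third are less restrictive than they look, because a value can be split into equiprobable copies that the publication does not distinguish.

If $N<\Lambda$, splitting every value into $\lceil\Lambda/N\rceil$ copies restores the third condition. This changes $N$ by only a constant factor, since the second condition forces $N\ge m$.

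Skewed priors are handled in the same way. Suppose that all priors are within a factor κ of a common distribution ρ with $\min_v\rho(v)\ge1/N_0$. Splitting each $v$ into $\lfloor N_0\rho(v)\rfloor$ copies gives $2\kappa$-smooth values on at most $N_0$ points.

## 3. INADEQUACY OF THE EXISTING APPROACHES

### 3.1 Principles for Coordinated Releases

Byun et al. [6] treat tables that only grow. The m-invariance principle [21] also allows deletions. It makes every group that ever contains a tuple show the same set of values, adding counterfeit tuples when necessary. Sequential-release methods [16, 19] fit each release to the preceding ones.

These methods obtain safety by constraining the releases. They do not tell us whether unconstrained releases are safe, or what error is unavoidable.

### 3.2 Attacks and Counting Arguments

Ganta et al. [10] show experimentally that intersections break independent releases, and suggest a birthday-paradox analysis. For $r$ groups of size $K$ that share only the victim, this analysis predicts about $K^r/N^{r-1}$ false candidates. It shows when publication is unsafe. As Table 1 illustrates, it cannot show that publication is safe.

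In the other direction, work on pooled data [8, 15, 18] limits inference by counting the possible histograms. A histogram of $K\le N$ uniform values carries $\Theta(K\ln(eN/K))$ nats. The leakage per tuple is therefore small only when $K$ is much larger than $N$. Below that size much information is disclosed about every tuple, and we must show that it does not reveal the neighborhood of the value.

## 4. CHARACTERISTICS OF REPEATED PUBLICATION

The analysis has three steps. Section 4.1 shows that the posterior keeps nearly all the entropy that the intersection list allows. Section 4.2 deduces that few tuples can have their exact value guessed. Section 4.3 turns this weak protection into protection against proximity breach.

### 4.1 The Posterior and the Intersection List

A *bundle* $U$ is a nonempty set of groups. Its *members* are the tuples that lie in all of these groups, and $n(U)$ is their number. Define

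$$x(t)=N\max_{\mathcal P}\prod_{U\in\mathcal P}\min\{1,\,n(U)/N\}, \tag{2}$$

where $\mathcal P$ ranges over the partitions of the set of groups containing $t$ into bundles.

For example, Ann's groups have sizes 3 and 2 and share one tuple. Keeping them apart in (2) gives $6/N$, and bundling them gives 1.

**LEMMA 1.** *$\ell_t\le r!\,x(t)$.*

PROOF. Suppose that $c\in L_t$. In each group containing $t$, choose a tuple with value $c$, and bundle together the groups for which the same tuple was chosen. This yields a partition $\mathcal P$ whose bundles have distinct members with value $c$.

For a fixed $\mathcal P$, ignore the bundles with $n(U)\ge N$ and take a union bound over the members chosen for the others. The probability is at most the product in (2). There are at most $r!$ partitions and $N$ values $c$. □

**LEMMA 2.** *Let the values be uniform. Order the tuples arbitrarily, and let $H_t=H(Z_t\mid Y,(Z_s)_{s<t})$. Then*
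$$\sum_t H_t\ \ge\ \sum_t\ln\big(r!\,x(t)\big)-3r^2n .$$

PROOF. For each $t$, fix a partition $\mathcal P_t$ that attains (2). Let $V_U=\{t:U\in\mathcal P_t\}$ and $v_U=|V_U|$. Sums below run over the bundles with $v_U>0$. We have
$$v_U\le n(U),\qquad n\le\sum_U v_U\le rn,\qquad \sum_U n(U)\le 2^rn .$$

Every group $G$ is the disjoint union of the sets $V_U$ with $G\in U$. Hence the histograms of the sets $V_U$ determine $Y$. A set of $v$ tuples has $\binom{N+v-1}{v}\le(2e\max\{1,N/v\})^v$ possible histograms, and
$$\max\{1,N/v_U\}\le\frac{n(U)}{v_U}\max\{1,N/n(U)\}.$$
Therefore
$$H(Y)\le rn\ln(2e)+\sum_U v_U\ln\frac{n(U)}{v_U}+\sum_t\ln\frac{N}{x(t)} .$$

To bound the middle sum, apply $\ln z\le z-1$ with $z=n(U)/(2^rv_U)$. The sum is at most
$$\sum_U\big(v_U\,r\ln2+2^{-r}n(U)-v_U\big)\le r^2n\ln2 .$$

By the chain rule, $\sum_tH_t=n\ln N-H(Y)$. The lemma follows because $r\ln(2e)+r^2\ln2+\ln r!\le3r^2$. □

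**THEOREM 1.** *Let the values be uniform, and let $Y$ be published for any design of depth $r$. Then*
$$\frac1n\sum_t E\,D_{KL}\big(\mu_t\,\|\,\mathrm{Unif}(L_t)\big)\le3r^2 .$$

PROOF. The posterior is supported on $L_t$, so the term of $t$ equals $E\ln|L_t|-H(Z_t\mid Y)$. By Jensen's inequality and Lemma 1, this is at most $\ln(r!\,x(t))-H_t$. Now apply Lemma 2. □

The average cannot be replaced by a maximum. Two large groups that differ in one tuple expose that tuple, although its list is long.

### 4.2 Hiding the Exact Values

**DEFINITION 5.** *A set $V\subseteq T\setminus\{t\}$ **hides** $t$ if some $S\subseteq V$ has the following property: when the values are uniform and the histograms of the design restricted to $S\cup\{t\}$ are published, $P[p_t\le1/\lambda]\ge1/2$.*

Hiding does not depend on the actual values or priors, and it is preserved when $V$ grows. A *$q$-sample* of $V$ keeps each tuple independently with probability $q$. Let $h_q(t,V)$ be the probability that a $q$-sample of $V$ hides $t$. This quantity is also nondecreasing in $V$.

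**DEFINITION 6.** *A **budget** $k$ assigns a number $k(U)\ge0$ to every bundle. Its **cost** is $|k|=\sum_Uk(U)$. It **covers** $t$ if the right-hand side of (2), with $k(U)$ in place of $n(U)$, is at least Λ.*

**LEMMA 3.** *Let $C$ be an ordered set of tuples covered by $k$, and let $C_{>t}$ be the set of successors of $t$ in $C$. For every $q\in(0,1]$,*
$$\sum_{t\in C}\big(1-h_q(t,C_{>t})\big)\le 2|k|/q .$$

PROOF. Step 1: We prove the case $q=1$. Let $B$ be the set of tuples not hidden by their successors, and suppose that $|B|>2|k|$. Restrict the design to $B$, take uniform values, and compute $n(U)$, $x(t)$ and $H_t$ in this restriction.

If $x(t)<\Lambda$, then $t$ is a member of some bundle with $n(U)<k(U)$, because $k$ covers $t$. At most $|k|$ tuples are members of such bundles. So more than half of $B$ has $x(t)\ge\Lambda$.

Let $\tilde p_t$ be the posterior probability of the true value of $t$, given the histograms and the values of its predecessors in $B$. Put
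$$\Xi_t=\frac1{\tilde p_t\,r!\,x(t)},\qquad D_t=\ln(r!\,x(t))-H_t .$$
By (1) and Lemma 1, $E\,\Xi_t\le1$. Also $E\ln\Xi_t=-D_t$. Since $z-1-\ln z\ge0$ for all $z>0$,
$$0\le E[\Xi_t-1-\ln\Xi_t]\le D_t. \tag{3}$$

Lemma 2 gives $\sum_tD_t\le3r^2|B|$, so at least half of $B$ has $D_t\le6r^2$. Fix a tuple $t$ with both $x(t)\ge\Lambda$ and $D_t\le6r^2$.

If $\ln\Xi_t\le-12r^2-1$, then $\Xi_t-1-\ln\Xi_t\ge12r^2$. By (3) and Markov's inequality, this has probability at most 1/2. Otherwise $\tilde p_t<e^{12r^2+1}/\Lambda=1/\lambda$.

The values are independent, so conditioning on the predecessors amounts to deleting them from the design. Thus the successors of $t$ in $B$ hide $t$. This contradicts $t\in B$.

Step 2: For general $q$, apply Step 1 to a $q$-sample of $C$. The probability that $t$ is sampled and is not hidden by its sampled successors is $q(1-h_q(t,C_{>t}))$. These probabilities sum to at most $2|k|$. □

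### 4.3 From Hiding to Proximity Privacy

Hiding is weak in two ways. It holds only with probability 1/2, and the remaining candidates might all be close together. Both weaknesses disappear when many disjoint sets hide the same tuple.

**LEMMA 4.** *Make Assumption A. Let $V_1,\dots,V_J$ be disjoint subsets of $T\setminus\{t\}$ with $\sum_jh_{1/\kappa}(t,V_j)\ge J/4$. For any publication based on the design, $t$ is breached with probability at most $\beta/(2n)$.*

PROOF. Let $O$ be the output. In Steps 1–3 we replace the prior of $t$ by the uniform distribution and leave the other priors unchanged. Write $a=Z_t$.

Fix a function $f:[N]\to[0,1]$ whose average $\bar f$ is at least $1/\lambda$, and put $\nu(f)=E[f(a)\mid O]$. We will show that $\nu(f)$ is close to $\bar f$.

Step 1: An identity. By smoothness, the value of each tuple $s\ne t$ can be generated as follows. With probability $1/\kappa$, mark $s$ and give it a uniform value. Otherwise, draw its value from the remaining part of $\pi_s$.

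Call $j$ *active* if the marked tuples of $V_j$ hide $t$. In that case, fix a subset $S_j$ of them as in Definition 5, chosen from the marks in $V_j$ alone. Let $\mathcal F_j$ consist of all marks, all values outside $S_j\cup\{t\}$, and the histograms of the design restricted to $S_j\cup\{t\}$. Then $\mathcal F_j$ determines $O$. The conditional distribution $\mu^j$ of $a$ given $\mathcal F_j$ is the posterior in Definition 5.

Call a value $b$ *$j$-light* if $\mu^j(b)\le1/\lambda$. Set $w_j(b)=\mu^j(b)$ if $j$ is active, $b\ne a$, and both $a$ and $b$ are $j$-light. Set $w_j(b)=0$ otherwise. For active $j$, antisymmetry gives
$$E\Big[\sum_bw_j(b)\big(f(b)-f(a)\big)\,\Big|\,\mathcal F_j\Big]=\sum_{a',b\ j\text{-light}}\mu^j(a')\mu^j(b)\big(f(b)-f(a')\big)=0 .$$
The same expression therefore has conditional mean zero given $O$.

Let $f_a$ be the average of $f$ over $[N]\setminus\{a\}$, and define
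$$W=\sum_{j,b}w_j(b),\qquad R=\sum_{j,b}w_j(b)\big(f(b)-f_a\big).$$
Since $f_a-f(a)=\frac N{N-1}(\bar f-f(a))$, summing over $j$ yields
$$E\big[W(\bar f-f(a))\mid O\big]=-\tfrac{N-1}{N}\,E[R\mid O]. \tag{4}$$

Step 2: Concentration. Given $a$, the vectors $w_1,\dots,w_J$ are independent, because $w_j$ depends only on $a$ and on the marks and values in $V_j$. Relabeling the domain shows two further facts. The conditional law of $w_j$ is invariant under the permutations of $[N]$ that fix $a$. The law of $W_j=\sum_bw_j(b)\in[0,1]$ does not depend on $a$.

Condition on marks for which $j$ is active, and let $u$ be the $\mu^j$-mass of the $j$-light values. Then $E[u]\ge1/2$ by Definition 5, and $E[W_j\mid\mathcal F_j]\ge u^2-1/\lambda$. As $\lambda\ge8$, the mean of $W_j$ given these marks is at least $1/8$. The hypothesis of the lemma now gives $\bar W:=E\,W\ge J/32$.

Put $\eta=\delta/10$. By Hoeffding's inequality,
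$$P\big[|W-\bar W|>\eta\bar W\big]\le2e^{-\eta^2J/512}.$$

Next, condition on $a$ and on the sorted list of entries of each $w_j$. The entries are then assigned to $[N]\setminus\{a\}$ by independent uniformly random bijections. Thus $R$ is a sum of centered terms of absolute value at most $1/\lambda$. Their variances sum to at most $Jf_a/\lambda\le2J\bar f/\lambda$.

The entries of a randomly permuted vector are negatively associated, and this property survives independent unions and nonnegative scaling [11]. Hence the moment generating function of $R$ is at most the product of those of its terms, and Bernstein's inequality applies. At deviation $\eta\bar fJ/32$, using $\lambda\bar f\ge1$, it gives
$$P\big[|R|>\eta\bar f\,\bar W\big]\le2e^{-\eta^2J/6144}.$$

Let $\mathcal B$ be the union of these two deviation events. Then $P[\mathcal B]\le4e^{-\eta^2J/6144}$.

Step 3: The posterior mean. By (4),
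$$\bar W\,|\bar f-\nu(f)|\le E\big[\,|R|+|W-\bar W|\,|\bar f-f(a)|\ \big|\ O\big].$$
Outside $\mathcal B$, the integrand is at most $\eta\bar W(2\bar f+f(a))$. On $\mathcal B$, it is at most $2J\le64\bar W$. Therefore
$$|\bar f-\nu(f)|\le2\eta\bar f+\eta\,\nu(f)+64\,P[\mathcal B\mid O].$$

By Markov's inequality, $P[\mathcal B\mid O]\le\eta/(64\lambda)$ except with probability
$$\gamma=256\,\lambda\eta^{-1}e^{-\eta^2J/6144}.$$
In that case $|\bar f-\nu(f)|\le3\eta\bar f+\eta\,\nu(f)$, and hence
$$|\nu(f)-\bar f|\le\frac{4\eta}{1-\eta}\,\bar f\le\frac\delta2\,\bar f. \tag{5}$$

Step 4: The true prior. Let $f_0=N\pi_t/\kappa$, which takes values in $[0,1]$ and has average $1/\kappa$. For each value $v$, the function $f_0\mathbf 1_{I(v)}$ has average at most $(1-\delta)/(\kappa m)$. Increase it to a function $f_v:[N]\to[0,1]$ with exactly this average, which is at least $1/\lambda$.

If (5) holds for $f_0$ and for all $f_v$, Bayes' rule gives, for every $v$,
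$$\mu_t(I(v))=\frac{\nu(f_0\mathbf 1_{I(v)})}{\nu(f_0)}\le\frac{(1+\delta/2)(1-\delta)}{(1-\delta/2)\,m}\le\frac1m .$$

The true distribution of the table has density at most κ with respect to the modified one. So $t$ is breached with probability at most $\kappa(N+1)\gamma$. Since $\kappa\le\lambda\le N$, this is at most $\beta/(2n)$ when $c_0$ is large enough. □

### 4.4 The Number of Breached Tuples

**THEOREM 2.** *Make Assumption A, and fix a design of depth $r$. Let $C$ be the set of tuples covered by a budget $k$. There is a set $X\subseteq C$ with*
$$|X|\le4\kappa J\,|k|,$$
*not depending on the sensitive values, with the following property. For any $T'$ with $C\setminus X\subseteq T'\subseteq T$, and any publication based on the design restricted to $T'$, with probability at least $1-\beta$ no tuple of $C\setminus X$ is breached.*

PROOF. Let $q=1/(\kappa J)$, and start with $C'=C$. While some $t\in C'$ has $h_q(t,C'\setminus\{t\})<1/2$, move $t$ from $C'$ to $X$.

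Order $C$ by time of removal, with the final $C'$ last. Every removed tuple contributes more than 1/2 to the sum in Lemma 3. Hence $|X|\le4|k|/q$.

Now let $t$ belong to the final $C'$. Assign each tuple of $C'\setminus\{t\}$ independently and uniformly to one of $V_1,\dots,V_J$. A $(1/\kappa)$-sample of $V_j$ is then a $q$-sample of $C'\setminus\{t\}$. So $\sum_jh_{1/\kappa}(t,V_j)$ has mean at least $J/2$, and some assignment attains this value. Apply Lemma 4 within $T'$, and take a union bound over $t$. □

The first consequence requires no knowledge of how the groups overlap. Define the *critical size*
$$K^*=(\Lambda N^{r-1})^{1/r}=\Theta\big(m^{1/r}N^{1-1/r}\big).$$

**COROLLARY 1.** *Under Assumption A, every design of depth $r$ with $g$ groups has a set $X$ of at most $4\kappa JgK^*$ tuples such that, with probability at least $1-\beta$, no tuple outside $X$ is breached. If $X$ is suppressed, the publication is (ε, m)-anonymous with probability at least $1-\beta$.*

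PROOF. Give budget $K^*$ to each bundle consisting of one group, and 0 to all others. Since $K^*\le N$, this covers every tuple. Apply Theorem 2 with $T'=T$ and with $T'=T\setminus X$. A suppressed tuple keeps its prior, so it is not breached. □

In particular, the exceptional fraction is small once $n/g$ is much larger than $JK^*$. The second consequence applies to each design individually, and reads the outcome off the list sizes.

**COROLLARY 2.** *Fix a design of depth $r$.*

*(i) If the values are uniform and $Y$ is published, every tuple with $\ell_t\le m/2$ is breached with probability at least 1/2.*

*(ii) Make Assumption A, and let $y\ge1$. Apart from a fixed set of at most $2^{r+2}\kappa Jn\,y^{-1/r}$ tuples, with probability at least $1-\beta$ no tuple with $\ell_t\ge r!\,\Lambda y$ is breached.*

PROOF. Part (i) follows from (1). For (ii), take $k(U)=y^{-1/r}n(U)$, which costs at most $2^rny^{-1/r}$. The tuples in question have $x(t)\ge\Lambda y$ by Lemma 1. The product in (2) has at most $r$ factors, so replacing $n(U)$ by $k(U)$ divides it by at most $y$. These tuples are therefore covered, and Theorem 2 applies. □

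### 4.5 A Lower Bound for Every Mechanism

The *grid* of side $K$ has tuple set $[K]^r$, and its groups are the axis-parallel lines. It is a design of depth $r$ with $n=gK/r$.

**THEOREM 3.** *Let the values be uniform, $m\ge4$, and $K^r\le mN^{r-1}/4$. Let the design be a disjoint union of grids of side $K$.*

*(i) If $Y$ is published, every tuple is breached with probability at least 1/2. After suppressing any fixed set, the same holds for every remaining tuple.*

*(ii) Consider any randomized mechanism whose output always yields an estimate of each group's histogram with $\ell_1$-error at most $K/(4r)$. The expected fraction of breached tuples is at least 1/4.*

PROOF. The lines through $t$ share no other tuple. Hence
$$\ell_t\le1+N(K/N)^r\le1+m/4\le m/2 .$$
Suppression only shortens the lists, so (i) follows from Corollary 2(i).

For (ii), draw a second table $Z'$ from the posterior given the output. Then $Z$ and $Z'$ are conditionally independent and identically distributed. Both agree with the estimates up to the permitted error. So their histograms on any line are within $\ell_1$-distance $K/(2r)$.

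These histograms have equal totals. It follows that at most $K/(4r)$ tuples of a line have a $Z$-value that is absent from that line in $Z'$. Each of the $r$ directions thus accounts for at most $n/(4r)$ such tuples. At least $3n/4$ tuples therefore satisfy $Z_t\in L_t(Z')$.

On the other hand, conditioning on the output and on $Z'$ gives
$$P\big[Z_t\in L_t(Z')\text{ and }p_t\le1/m\big]\le E|L_t(Z')|/m\le1/2 .$$
So the average over $t$ of $P[p_t>1/m]$ is at least $3/4-1/2$. □

With the largest admissible $K$, part (i) shows that Corollary 1 is tight up to a factor $O(J)$. Part (ii) shows that noise, counterfeits and access to the values cannot lower the critical size, as long as the histograms stay accurate.

## 5. PUBLICATION ALGORITHMS

### 5.1 A Dynamic Table

The table starts empty. Over its history, $n$ tuples are each inserted once and deleted at most once. A tuple's attributes do not change, and the update sequence does not depend on the sensitive values.

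The publisher fixes any partition of the QI-space into regions, each of which serves as a QI-group. The *error* of a publisher is the largest $\ell_1$-distance, over all times and regions, between the published histogram and the true one.

**Algorithm** *refresh*$(K)$

1. Keep a counter for each region, initially 0.
2. On an insertion or deletion, increment the counter of its region.
3. When a counter reaches $K$, reset it and publish the exact values now in that region.

The algorithm is online, adds no noise, and has error below $K$. A long-lived tuple may appear in arbitrarily many releases. Nevertheless, the whole history is based on a design of depth 2.

**THEOREM 4.** *(i) Make Assumption A with $r=2$. For every update sequence there is a set of at most $16\kappa J\,n\sqrt{\Lambda N}/K$ tuples such that, with probability at least $1-\beta$, no other tuple is breached by the entire output of* refresh$(K)$.

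*(ii) Let the values be uniform, $m\ge4$, and $K_0=\lfloor\sqrt{mN}/2\rfloor$. There are arbitrarily long update sequences in one region on which every publisher with error at most $K_0/16$ breaches at least a quarter of the tuples in expectation. This holds even if the publisher knows all updates and values in advance.*

PROOF. (i) For each refresh, form two groups. One holds the tuples that entered the published content of the region at that refresh, and the other holds those that left it. Every published histogram is a signed sum of the histograms of these groups.

A tuple lies in at most two groups, and one that lies in none keeps its prior. There are at most $2n/K$ refreshes, so $g\le4n/K$. Apply Corollary 1 with $K^*=\sqrt{\Lambda N}$.

(ii) Insert a $K_0\times K_0$ grid row by row, then delete it column by column. Repeat with fresh tuples as often as desired. The histogram of each row or column is the difference of two true histograms of the region. The output therefore estimates it with error at most $K_0/8$. Apply Theorem 3(ii) with $r=2$. □

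Thus error $O(\theta^{-1}\sqrt{mN}\log(nN/\beta))$ protects all but a fraction θ of the tuples. For $\theta<1/4$, error $\Omega(\sqrt{mN})$ is necessary.

### 5.2 Several Views of One Table

Let the QI-vectors be independent and uniform in $[0,1]^r$, and independent of the sensitive values. Release $i$ partitions the whole table and publishes each group's exact values. The *width* of the $r$ releases is the greatest length that a group of release $i$ spans on attribute $i$, over all $i$. Define
$$w^*=\min\Big\{\Big(\frac mn\Big)^{1/r},\ \frac{m^{1/r}N^{1-1/r}}{n}\Big\}.$$

The algorithm cuts each attribute into $b$ equal intervals and uses them as the groups. Here no exceptional set is needed.

**THEOREM 5.** *(i) Make Assumption A, and let $b$ be a positive integer with*
$$b\le\max\Big\{\frac{n}{4\kappa JrK^*},\ \Big(\frac{n}{4\kappa J\Lambda}\Big)^{1/r}\Big\}.$$
*With probability at least $1-\beta$, the $r$ releases together are (ε, m)-anonymous. If this maximum is at least 1, the largest such $b$ gives width $O(Jw^*)$.*

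*(ii) Let the values be uniform and $m\ge4$. If a publisher always achieves width at most $w^*/(8r)$, then every tuple is breached with probability at least 1/2. This holds even if the publisher chooses the groups after reading the values.*

PROOF. (i) Two budgets cover every possible tuple. One gives $K^*$ to each of the $rb$ groups. The other gives Λ to each of the $b^r$ bundles that have one group from every release. By the choice of $b$, one of them has cost $|k|\le n/(4\kappa J)$.

Fix $t$, and fix disjoint sets $V_1,\dots,V_J\subseteq T\setminus\{t\}$ of size $\lceil n/J\rceil-1$ before the QI-values are drawn. Let $h_j=h_{1/\kappa}(t,V_j)$, and put $S=V_j\cup\{t\}$. Lemma 3 and the monotonicity of $h$ give
$$\sum_{s\in S}\big(1-h_{1/\kappa}(s,S\setminus\{s\})\big)\le2\kappa|k|\le|S|/2 .$$
The tuples of $S$ are exchangeable, so $E\,h_j\ge1/2$.

Permuting the intervals of each attribute shows that this mean is unchanged if we condition on the intervals containing $t$. Under that conditioning, the $h_j$ are independent. By Hoeffding's inequality, $\sum_jh_j\ge J/4$ except with probability $e^{-J/8}\le\beta/(2n)$. Lemma 4 and a union bound over $t$ complete the proof.

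(ii) Put $w=w^*/(8r)$. Let $L^*_t$ be the set of values $c$ such that, for every $i$, some tuple within distance $w$ of $t$ on attribute $i$ has value $c$. Whatever groups are chosen, the posterior of $Z_t$ is supported on $L^*_t$.

For $c\ne Z_t$, argue as in Lemma 1, now with partitions $\mathcal P$ of the $r$ attributes. Another tuple is within $w$ of $t$ on all attributes of a block $U$ with probability at most $(2w)^{|U|}$. Hence
$$E|L^*_t|\le1+N\sum_{\mathcal P}(2w)^r\Big(\frac nN\Big)^{|\mathcal P|}\le1+r!\,(2w)^r\max\Big\{n,\frac{n^r}{N^{r-1}}\Big\}.$$
The maximum equals $m/(w^*)^r$. So $E|L^*_t|\le1+m/4\le m/2$, and (1) applies. □

The two terms of $w^*$ correspond to two sources of protection. When $n\le N$, a tuple is protected by others that accompany it in all $r$ views. When $n>N$, it is cheaper to rely on different tuples, one in each view, that happen to share a value.

## 6. RELATED WORK

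Proximity breach and the re-publication question come from [14]. Wang and Liu [20] treat general proximity relations in a single release. Besides the methods of Section 3.1, Li and Zhou [13] consider changing attribute values, and Kifer and Gehrke [12] study the publication of several marginals.

The closest work on attacks is [10], which introduced intersection lists and conjectured that larger domains make them more damaging. Our results quantify this dependence and supply the converse. Bravo-Hermsdorff et al. [5] bound the fraction of users who lose k-anonymity when columns are joined. Their bound concerns identity disclosure, whereas ours concerns posteriors of sensitive values.

Noiseless and coupled-worlds privacy [3, 4] also draw protection from randomness in the data. Differential privacy under continual observation [7] needs no distributional assumption, but perturbs the output. Theorems 3(ii) and 4(ii) apply to such mechanisms whenever they meet the stated error bounds.

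Several proof ideas are borrowed. Counting histograms is standard for pooled data [8, 15, 18], where the number of categories is typically fixed. Replacing heavily overlapping groups by their intersections resembles the passage to spread families in [1]. Marking the uniform part of a distribution is the privacy blanket of [2]; see also [9]. Identity (4) is an exchangeable-pair argument in the sense of Stein [17]. To our knowledge, the comparison in Theorem 1 and the resulting bounds for arbitrary designs are new.

## 7. CONCLUSIONS

For independent smooth values and value-independent groups of bounded depth, proximity privacy survives repeated publication for most tuples whose intersection lists are sufficiently long. The critical group size is $m^{1/r}N^{1-1/r}$ up to a logarithmic factor, and no accurate mechanism can lower it. For a dynamic table, this gives a square-root law for the error.

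Several questions remain. Theorem 4 leaves a small fraction of the tuples unprotected, and we do not know the least error with which an online publisher can protect all of them on every update sequence. An efficient way to find the set $X$ of Theorem 2 would make suppression practical. It is also open how far the factor $J$ and the dependence on $r$ can be reduced, and what survives when different tuples have correlated values.

## REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

[3] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[4] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

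[5] G. Bravo-Hermsdorff, R. Busa-Fekete, L. M. Gunderson, A. Muñoz Medina, and U. Syed. Statistical anonymity: Quantifying reidentification risks without reidentifying users. arXiv:2201.12306, 2022.

[6] J.-W. Byun, Y. Sohn, E. Bertino, and N. Li. Secure anonymization for incremental datasets. In *Secure Data Management*, 2006.

[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[8] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, and M. I. Jordan. Decoding from pooled data: Sharp information-theoretic bounds. arXiv:1611.09981, 2016.

[9] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

[10] S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *KDD*, 2008.

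[11] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1), 1983.

[12] D. Kifer and J. Gehrke. Injecting utility into anonymized datasets. In *SIGMOD*, 2006.

[13] F. Li and S. Zhou. Challenging more updates: Towards anonymous re-publication of fully dynamic datasets. arXiv:0806.4703, 2008.

[14] J. Li, Y. Tao, and X. Xiao. Preservation of proximity privacy in publishing numerical sensitive data. In *SIGMOD*, 2008.

[15] J. Scarlett and V. Cevher. Phase transitions in the pooled data problem. In *NIPS*, 2017.

[16] E. Shmueli and T. Tassa. Privacy by diversity in sequential releases of databases. *Information Sciences*, 298, 2015.

[17] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[18] I.-H. Wang, S.-L. Huang, K.-Y. Lee, and K.-C. Chen. Data extraction via histogram and arithmetic mean queries: Fundamental limits and algorithms. In *ISIT*, 2016.

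[19] K. Wang and B. C. M. Fung. Anonymizing sequential releases. In *KDD*, 2006.

[20] T. Wang and L. Liu. XColor: Protecting general proximity privacy. In *ICDE*, 2010.

[21] X. Xiao and Y. Tao. m-invariance: Towards privacy preserving re-publication of dynamic datasets. In *SIGMOD*, 2007.
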